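# Sharp Convergence Rates of Gradient Flow for Over-Parameterized Simple ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast gradient flow approaches zero loss when a one hidden layer ReLU network learns a teacher network from Gaussian inputs. The number, signs and directions of the teacher neurons are arbitrary. For networks with a linear skip connection, and for plain networks whose hidden weights stay away from opposite pairs, we show the following. 1) At every global minimum with non-zero hidden weights, the Łojasiewicz exponent is $1/2$, $2/3$, $3/4$ or $4/5$, and a combinatorial rule decides which. The worst-case loss near the minimum decays exponentially or as $t^{-3}$, $t^{-2}$ or $t^{-5/3}$, respectively. 2) If neurons may vanish, the exponent is at most $6/7$ for every width and dimension, and the resulting rate $t^{-7/5}$ is sharp. 3) Near a minimum of exponent $2/3$, almost every trajectory has loss $\Theta(t^{-3})$. The proofs rest on the expansion of the Fisher information matrix in Hadamard powers.

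## I. Introduction

Neural networks are usually trained with more neurons than the target needs. The redundant neurons make the global minima degenerate, and this slows the last phase of training. Xu and Du [6] found that, for a teacher with one ReLU neuron, redundancy changes the decay of the loss from exponential to $\Theta(t^{-3})$. The rate for a general teacher has remained open. For non-orthogonal teachers, the best guarantee we know without regularization is $O(1/t)$, and it requires positive output weights [5].

In this paper, we answer the question by finding the best exponent $\alpha$ in the inequality $|\nabla L|\ge cL^{\alpha}$ for the population loss $L$. The exponent has the form $1-1/p$ with
$$p\in\{2,3,4,5,7\}.$$
Thus the rate $t^{-3}$, which corresponds to $p=3$, extends to arbitrary teachers at minima where no subgroup of parallel neurons cancels. As a uniform guarantee it is false, already with one redundant neuron. On the other hand, the exponent stops deteriorating after three redundant neurons.

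Our starting point is an idea of Takeishi, Iida and Takeuchi [1]. They expanded the Fisher information matrix (FIM) of the output weights in Hadamard powers of the Gram matrix of the hidden weights, and observed that every term is positive-semidefinite. They used the first terms to describe the large eigenvalues. We use the remote terms. The powers of degree about $S^{-2}$ distinguish neurons at distance $S$, and positivity allows all other terms to be discarded. This controls cancellations between neurons of opposite signs at every scale.

Our results concern the phase in which the loss is already small. Some such restriction is necessary, because non-global local minima exist [3], [14].

Section III describes the model. Section IV proves the gradient inequalities, and Section V derives the rates and shows that they are sharp.

## II. Related works

### A. Related works on convergence rates

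For orthonormal teachers, Safran, Yehudai and Shamir [4] proved that the loss is locally strongly convex without over-parameterization. They also proved that the Polyak–Łojasiewicz condition, which is the case $\alpha=1/2$, fails with it. Tsikouras et al. [12] found a similar failure for a linear teacher.

Zhou, Ge and Jin [5] treated separated teachers with positive output weights and the absolute value activation. They obtained $\alpha=1$, and hence the rate $O(1/t)$. Xu and Du [6] proved the rate $\Theta(t^{-3})$ for one teacher neuron and fixed output weights. Zhu, Liu and Cevher [7] extended the upper bound to orthogonal teachers under conditions on the initialization, and Li et al. [11] studied the dynamics for two teacher neurons. Other guarantees are available if one adds a regularizer [8], [9] or uses adaptive step sizes [10].

Our contribution is the exact exponent for the unmodified loss, with arbitrary teachers and signs. We note that the constants in [5] are explicit and that [6] starts from a random initialization. We do not provide either feature.

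### B. Other related works

The closed form of the ReLU kernel is due to Cho and Saul [15], and Tian [2] used it to study population gradients. Şimşek et al. [13] described global minima of over-parameterized networks in terms of duplicated and cancelling neurons. Zimmermann et al. [14] studied the effect of a skip connection on the landscape.

The splitting of the residual into an averaged part and a within-cluster part follows [5], as does the positivity argument in Appendix B. The passage from a gradient inequality to a rate is due to Łojasiewicz [16]. We also use Whitney's compatibility conditions for first-order jets, a dilation identity of Rellich–Pohozaev type, and the cone argument of invariant manifold theory.

## III. Preliminaries

### A. One hidden layer network

Let $d\ge2$, $x\sim N(0,I_d)$ and $\varphi(z)=\max(z,0)$. The teacher and the student are
$$f^*(x)=\sum_{j=1}^k b_j\varphi(v_j\cdot x),\qquad f(x)=\sum_{i=1}^n a_i\varphi(w_i\cdot x)+\beta\cdot x .$$
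We assume that $k\ge1$, that all $b_j$ and $v_j$ are non-zero, and that no two $v_j$ lie on the same line. In the *plain* network $\beta=0$, and in the *skip* network $\beta$ is trained. The vector of all trained parameters is $\theta$.

Put $N=n+k$ and $(a_{n+j},w_{n+j})=(-b_j,v_j)$. We call the indices $1,\dots,N$ *units*. The residual is
$$r=f-f^*=\sum_{i=1}^N a_i\varphi(w_i\cdot x)+\beta\cdot x .$$
A unit with $w_i\ne0$ has *direction* $u_i=w_i/|w_i|$ and signed *mass* $m_i=a_i|w_i|$.

### B. Generalization error and gradient flow

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(N(0,I_d))$. Let
$$R=\|r\|,\qquad L(\theta)=R^2/2 .$$
At $w_i=0$ we set $\partial L/\partial w_i=0$. Such a unit contributes neither to $r$ nor to $\nabla L$, and we omit it in the estimates below.

A *gradient flow* is an absolutely continuous curve with $\dot\theta=-\nabla L(\theta)$ almost everywhere. It satisfies
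$$\frac{d}{dt}L(\theta(t))=-|\dot\theta(t)|^2\quad\text{almost everywhere}.\tag{1}$$
Indeed, a unit with $w_i=\dot w_i=0$ has no first-order effect, and $L$ is $C^1$ in the other units.

### C. Fisher information matrix

Let $J(u,v)=E[\varphi(u\cdot x)\varphi(v\cdot x)]$. Under Gaussian output noise, the matrix $(J(w_i,w_l))$ is proportional to the FIM of the output weights. If $\vartheta$ is the angle between $u$ and $v$, then [2], [15]
$$J(u,v)=\frac{|u||v|}{2\pi}\bigl(\sin\vartheta+(\pi-\vartheta)\cos\vartheta\bigr).\tag{2}$$
For unit vectors, Lemma 2 of [1] gives
$$J(u,v)=\frac{u\cdot v}{4}+\sum_{s\ \mathrm{even}}\alpha_s(u\cdot v)^s,$$
where
$$\alpha_0=\frac1{2\pi},\qquad \alpha_{2j+2}=\frac{\binom{2j}{j}}{2\pi\,4^j(2j+1)(2j+2)} .$$

Put $M_s=\sum_i m_iu_i^{\otimes s}$. The quadratic form of the $s$-th Hadamard power of $(u_i\cdot u_l)$ at the vector $(m_i)$ equals $|M_s|^2$. Hence
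$$R^2=\Bigl|\beta+\frac{M_1}{2}\Bigr|^2+\sum_{s\ \mathrm{even}}\alpha_s|M_s|^2 .\tag{3}$$
Since $\alpha_s\ge c(s+1)^{-5/2}$, we obtain for every $Q\ge1$
$$\sum_{s\le Q,\ s\ \mathrm{even}}|M_s|^2\le CQ^{5/2}R^2.\tag{4}$$

Let $1_u$ be the indicator of $u\cdot x>0$. The following elementary lemma is proved in Appendix A.

**Lemma 1.**

1) For unit vectors $u,v$ and any vector $\xi$,
$$\|(1_u-1_v)\,\xi\cdot x\|\le C|u-v|^{1/2}|\xi|,\qquad \|(1_u-1_v)\,u\cdot x\|\le C|u-v|^{3/2},$$
and $E\bigl[|x|\,|(1_u-1_v)\,u\cdot x|\bigr]\le C|u-v|^2$.

2) The kernel $J$ is $C^2$ for $u,v\neq0$. Let $1/2\le|u|,|v|\le2$ and $u\wedge v\ne0$. A derivative of $J$ of total order $j\le5$ that contains at least two derivatives in $u$ is bounded by $C|u\wedge v|^{3-j}$.

## IV. Main result

### A. Notation

We work with $|\theta|\le B$ and under the *angle condition*
$$|u_i+u_l|\ge\kappa\quad\text{for all units }i,l,\tag{5}$$
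where $0<\kappa\le2$. Positive constants $c,C$ may depend on the teacher, $d$, $n$, $B$ and $\kappa$. In local statements they may also depend on the minimum.

For the skip network, (5) is no restriction. Replacing $(w_i,\beta)$ by $(-w_i,\beta+a_iw_i)$ leaves $r$ unchanged. On bounded sets, this change of variables alters distances and gradient norms by bounded factors. For some $\kappa$ depending only on $N$ and $d$, there is a unit vector $e$ with $|e\cdot u_i|\ge\kappa/2$ for all $i$, since $N$ thin slabs cannot cover the sphere. We reorient all units, including teacher units, so that $e\cdot u_i>0$. Then (5) holds.

Distances between units are distances between their directions. For a set $G$ of units, let $D_G$ be its diameter and put
$$P_G=\sum_{i\in G}m_iu_i .$$
Let $\sigma_G$ be the least $\sigma$ such that edges of length at most $\sigma$ connect $G$. Then $\sigma_G\le D_G\le N\sigma_G$. The projection onto $u^\perp$ is denoted by $\Pi_u$.

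We call $\theta^\circ$ a *regular minimum* if $L(\theta^\circ)=0$ and all $w_i\ne0$. For the plain network, we also require that no two units have opposite directions. A *class* of $\theta^\circ$ is a maximal set of units whose weights lie on one line. The masses in each class sum to zero, by Lemma 2 below with $R=0$.

A class $K$ is *reducible* if the masses of some non-empty proper subset also sum to zero. Its *order* is given by the following table.

| Size of $K$ | Irreducible | Reducible |
|---|---|---|
| at most 2 | 2 | 4 |
| at least 3 | 3 | 5 |

The order of $\theta^\circ$ is the largest order of its classes.

### B. Summary of findings

1) At a regular minimum of order $p$, the Łojasiewicz exponent is exactly $1-1/p$. For $p\ge3$, the worst-case loss over nearby initial points is $\Theta(t^{-p/(p-2)})$.

2) If neurons may vanish, the same bounds hold with $p=7$, and this value is sharp.

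3) Near a regular minimum of order 3, almost every trajectory has loss $\Theta(t^{-3})$.

4) In the model of [2]–[4], [6], where all output weights equal 1, every trajectory with small loss satisfies $L=O(t^{-3})$. This needs neither regularity nor (5).

These statements are Theorems 1–5.

*Remark 1:* Take one teacher neuron of mass 1, and students parallel to it. Student masses $(1)$ give order 2, and $(1/2,1/2)$ give order 3. Both $(1,0)$ and $(1,1,-1)$ give order 5.

*Remark 2:* The orders are the degrees of the model losses $\rho^2$, $\rho^3$, $\varepsilon^2\rho^2$, $\varepsilon^2\rho^3$ and $\varepsilon^4\rho^3$. Here $\rho$ is an angle and $\varepsilon$ is a small net mass. In the last case, both weights of a neuron have size $\varepsilon$, so its mass is $\varepsilon^2$.

### C. Resolution of the Hadamard powers

We first show that an isolated group of units must almost cancel by itself.

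**Lemma 2.** Let $G$ be a non-empty set of units at distance at least $S\in(0,2]$ from all other units, and let $i_0\in G$. Then
$$|P_G|\le CRS^{-3/2},\qquad |\Pi_{u_{i_0}}P_G|\le CRS^{-3/2}(S+D_G).$$

Taking for $G$ the set of all units and using (3), we get in particular
$$|\beta|\le CR.\tag{6}$$

*Proof of Lemma 2:* Let $O$ consist of the points $u_l$ with $l\notin G$ and all the points $-u_l$. By (5), every point of $O$ is at distance at least $\kappa S/2$ from every $u_i$ with $i\in G$.

Put $Q=\lceil4/(\kappa S)^2\rceil$ and fix an integer $q\in[Q,2Q)$. For $i\in G$, define
$$y_i(u)=(u_i\cdot u)^{2q}\,\frac{1+u_i\cdot u}{2}.$$
Then $y_i(u_i)=1$, and $0\le y_i(v)\le1/2$ for $v\in O$. Indeed, if $u_i\cdot v\le0$ the second factor is at most $1/2$. Otherwise the first factor is at most $\exp(-q\kappa^2S^2/4)\le1/e$. The function
$$\chi(u)=1-\prod_{i\in G}\Bigl(1-y_i(u)\prod_{v\in O}\frac{y_i(u)-y_i(v)}{1-y_i(v)}\Bigr)$$
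equals 1 at the directions of $G$ and 0 on $O$. It is a polynomial in the $y_i$ with bounded degree, bounded coefficients and no constant term.

For a unit vector $\xi$, put $\psi(u)=(\xi\cdot u)\chi(u)$. Then
$$\xi\cdot P_G=\sum_{l}m_l\bigl(\psi(u_l)+\psi(-u_l)\bigr).\tag{7}$$
The function $\psi$ is a bounded combination of boundedly many products $\prod_{a=1}^s(z_a\cdot u)$. In each product, $z_1=\xi$ and the other $z_a$ are directions of $G$. The degree is $s=2qj+j'+1$, with $1\le j\le C$ and $0\le j'\le j$.

Products of odd degree cancel in (7). A product of even degree contributes twice the inner product of $M_s$ with the symmetrization $Z$ of $z_1\otimes\dots\otimes z_s$. Summing over permutations $\pi$, we have
$$|Z|^2=\frac1{s!}\sum_{\pi}\prod_{a=1}^s z_a\cdot z_{\pi(a)}\le1 .$$
Suppose that $\xi\perp u_{i_0}$. A permutation that moves the index 1 then produces two factors of size at most $D_G$. In this case
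$$|Z|^2\le\frac1s+D_G^2\le C(S+D_G)^2 .$$

Let $\zeta=1$ for general $\xi$, and $\zeta=S+D_G$ for $\xi\perp u_{i_0}$. We square (7) and average over $q\in[Q,2Q)$. Each degree $s$ occurs boundedly often, so (4) gives
$$(\xi\cdot P_G)^2\le\frac{C\zeta^2}{Q}\sum_{s\le CQ,\ s\ \mathrm{even}}|M_s|^2\le C\zeta^2Q^{3/2}R^2 .$$
Since $Q\le CS^{-2}$, the lemma follows. ∎

The next lemma applies this estimate at all scales at once.

**Lemma 3.** Let $H$ be a non-empty set of units at distance at least $\sigma_H$ from all other units. For $i\in H$, let $\gamma_i$ be a linear map from $\mathbb R^d$ to a normed space. Suppose that, for all $i,l\in H$,
$$\|\gamma_i-\gamma_l\|\le A|u_i-u_l|^{1/2},\qquad\|(\gamma_i-\gamma_l)u_i\|\le A|u_i-u_l|^{3/2}.\tag{8}$$
Then, for every $i_0\in H$,
$$\Bigl\|\sum_{i\in H}m_i(\gamma_i-\gamma_{i_0})u_i\Bigr\|\le CAR .$$

*Proof of Lemma 3:* We use induction on the size of $H$. Put $\sigma=\sigma_H$. If $\sigma=0$, all the $\gamma_i$ coincide and the sum is zero.

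Otherwise, the edges of length less than $\sigma$ divide $H$ into at least two components $H_a$. Each has diameter at most $N\sigma$, and is at distance at least $\sigma>\sigma_{H_a}$ from all other units. Choose $i_a\in H_a$. The sum equals
$$\sum_a\sum_{i\in H_a}m_i(\gamma_i-\gamma_{i_a})u_i+\sum_a(\gamma_{i_a}-\gamma_{i_0})P_{H_a}.$$
The first part is bounded by the induction hypothesis. In the second part, split $P_{H_a}$ into its components along and orthogonal to $u_{i_a}$. By (8) and Lemma 2, each term is at most
$$CA\bigl(\sigma^{3/2}\cdot R\sigma^{-3/2}+\sigma^{1/2}\cdot R\sigma^{-1/2}\bigr)\le CAR .\qquad∎$$

### D. Construction of a descent direction

Let $G$ be a set of units, and choose one of its directions $\bar u$ as the *center*. Define
$$F_G=\sum_{i\in G}m_i(1_{u_i}-1_{\bar u})\,u_i\cdot x,\qquad Y_G=\sum_{i\in G}m_i(1_{u_i}-1_{\bar u})\,\Pi_{\bar u}u_i\cdot x .$$
The contribution of $G$ to $r$ is $F_G+1_{\bar u}P_G\cdot x$. The function $Y_G$ is the rate of change of $F_G$ when $G$ is dilated about its center.

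Let $S_G$ be the minimum of 1 and the distance from $G$ to the other units. We call $G$ *$\eta$-isolated* if $S_G>0$ and $D_G\le\eta S_G$.

**Lemma 4.** If $\eta$ is sufficiently small and $G$ is $\eta$-isolated, then
$$\langle r,Y_G-F_G\rangle\ge-C\eta^{1/2}R^2,$$
where $C$ does not depend on $\eta$.

We prove this lemma in Section IV-F. Let $\nu_G$ denote the largest value of $(a_i^2+|w_i|^2)^{1/2}$ among the students in $G$.

**Lemma 5.** There is a constant $\eta>0$ with the following property. Suppose that the units are partitioned into $\eta$-isolated groups. Suppose also that $|P_G|\le\frac12\min_j|b_j||v_j|$ for each group containing a teacher unit. Then
$$|\nabla L|\,\Bigl(R+\sum_G\Bigl(D_G+\frac{|P_G|}{\nu_G}\Bigr)\Bigr)\ge cR^2.\tag{9}$$

*Proof of Lemma 5:* For small $\eta$, a group contains at most one teacher unit. If it contains one, we take the teacher direction as the center. Otherwise we take the direction of a student attaining $\nu_G$. We build a variation $\delta\theta$ as the sum of three parts, and write $\delta r$ for the first-order change of $r$.

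1) For $i\in G$, let $\delta w_i=\Pi_{\bar u}w_i$. This vanishes for a teacher unit, so it is an admissible variation. Its length is at most $CD_G$, and it changes $r$ by $Y_G+1_{\bar u}\Pi_{\bar u}P_G\cdot x$.

2) Put $\mu=\bar u\cdot P_G$. If $G$ has no teacher unit, vary the central student $i$ by
$$\delta a_i=\frac{\mu|w_i|}{\nu_G^2},\qquad\delta w_i=\frac{\mu a_i}{\nu_G^2}\,\bar u .$$
This changes $r$ by $\mu1_{\bar u}\bar u\cdot x$.

If $G$ has a teacher unit, the assumption on $P_G$ gives a student $i\in G$ with $|m_i|\ge c$, and hence $|a_i|\ge c$. Let $\delta w_i=\mu\bar u/a_i$. This changes $r$ by $\mu1_{u_i}\bar u\cdot x$. By Lemmas 1 and 2, it differs from $\mu1_{\bar u}\bar u\cdot x$ in norm by at most $C|P_G|D_G^{3/2}\le C\eta^{3/2}R$.

In both cases the length is at most $C|P_G|/\nu_G$.

3) Let $\delta\beta=\beta$. By (6), its length is at most $CR$.

Adding the three parts, we obtain
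$$\delta r=r+\sum_G(Y_G-F_G)+\epsilon,\qquad\|\epsilon\|\le C\eta^{3/2}R .$$
For small $\eta$, Lemma 4 gives $\nabla L\cdot\delta\theta=\langle r,\delta r\rangle\ge R^2/2$. The Cauchy–Schwarz inequality yields (9). ∎

From now on $\eta$ is fixed. Suitable partitions exist at every scale.

**Lemma 6.** For any set of units and any $h>0$, there are $S\in[h,Ch]$ and a partition of the set into groups of diameter at most $\eta S$ and mutual distance at least $S$.

*Proof of Lemma 6:* Put $h_j=h(N/\eta)^j$ for $0\le j\le N$, and consider the components formed by the edges shorter than $h_j$. These partitions become coarser as $j$ grows, so two consecutive ones agree. If they have indices $j$ and $j+1$, take $S=h_{j+1}$. The diameters are at most $Nh_j=\eta S$. ∎

### E. Evaluation of exponents

**Theorem 1.** In a neighborhood of a regular minimum of order $p$,
$$|\nabla L|\ge cL^{1-1/p}.$$

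*Proof of Theorem 1:* We may assume $R>0$. Near the minimum, the classes have small diameters and stay at a fixed distance from each other. Lemma 2 gives $|P_K|\le CR$ for each class $K$. All $|w_i|$ are bounded below, and so are all $\nu_G$.

We partition each class separately, so that a class of order $p'$ contributes at most $CR^{2/p'}$ to the sum in (9). We will use the following fact. If $K=\{i,l\}$, projecting $P_K$ orthogonally to $u_i$ and to $u_l$ gives
$$(|m_i|+|m_l|)D_K\le CR.\tag{10}$$

*Order 2.* Keep $K$ as one group. Either $K$ is a singleton, or it has two units with masses bounded away from zero. By (10), $D_K\le CR$.

*Order 3.* Keep $K$ as one group. If $\sigma_K>0$, some non-empty proper subset $H$ of $K$ is at distance at least $\sigma_K$ from all other units. Irreducibility gives $|P_H|\ge c$ near the minimum. By Lemma 2,
$$D_K\le N\sigma_K\le CR^{2/3}.\tag{11}$$

*Order 4.* If $D_K\le R^{1/2}$, keep $K$ as one group. Otherwise split it into two singletons. Their masses are at most $CR^{1/2}$ in absolute value, by (10).

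*Order 5.* Apply Lemma 6 to $K$ with $h=R^{2/5}$. Each group has $D_G\le CR^{2/5}$, and Lemma 2 gives $|P_G|\le CRh^{-3/2}=CR^{2/5}$.

In a small enough neighborhood, all groups satisfy the assumptions of Lemma 5. Hence $|\nabla L|\ge cR^{2-2/p}$. ∎

The next theorem allows neurons to vanish.

**Theorem 2.** Let $|\theta|\le B$, and assume (5) if the network is plain. There is $L_0>0$ such that $L(\theta)\le L_0$ implies
$$|\nabla L|\ge cL^{6/7}.$$
If moreover $a_i^2+|w_i|^2\ge\nu^2>0$ for every student, then $|\nabla L|\ge c_\nu L^{4/5}$.

*Proof of Theorem 2:* Assume $R>0$, and apply Lemma 6 to all units with $h=R^{2/7}$. Then $D_G\le CR^{2/7}$, and Lemma 2 gives $|P_G|\le CR^{4/7}$. So Lemma 5 applies when $L_0$ is small.

A group with a teacher unit has $\nu_G\ge c$. Any other group has $|P_G|\le n\nu_G^2$, and therefore
$$|P_G|/\nu_G\le\sqrt{n|P_G|}\le CR^{2/7}.$$
Thus (9) gives $|\nabla L|\ge cR^{12/7}$. For the second claim, take $h=R^{2/5}$ and use $\nu_G\ge\nu$. ∎

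When all output weights equal 1, the angle condition can be removed for the plain network as well. The proof is in Appendix B.

**Theorem 3.** Consider the plain network with all $a_i$ and $b_j$ fixed to 1, so that only the $w_i$ are trained. There is $L_0>0$ such that $|\nabla L|\ge cL^{2/3}$ whenever $L\le L_0$.

### F. Proof of Lemma 4

We drop the subscript $G$ and write $\Pi=\Pi_{\bar u}$. We pair $Y-F$ with each term of
$$r=F+\bigl(1_{\bar u}P\cdot x+\beta\cdot x\bigr)+\sum_{l\notin G}m_l\varphi(u_l\cdot x).$$

*1) The term $F$.* Apply Lemma 3 to $G$ with $\gamma_i\xi=1_{u_i}\xi\cdot x$. Lemma 1 verifies (8), so $\|F\|\le CR$.

Both $F$ and $Y$ vanish outside the wedge $\Omega=\{|\bar u\cdot x|\le D|x|\}$. This event is independent of $|x|$ and has probability at most $CD$.

Let $X=(\Pi x)\cdot\nabla$. For fixed $\bar u\cdot x$, the function $F$ is Lipschitz in $\Pi x$, and $Y=XF$. Let $h$ be $F$ or the second term of $r$. Gaussian integration by parts in $\Pi x$ gives
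$$E[hY]+E[F\,Xh]=E\bigl[Fh\,(|\Pi x|^2-d+1)\bigr].\tag{12}$$
Since $F^2$ is homogeneous of degree two, $E[F^2|x|^2]=(d+2)\|F\|^2$. On $\Omega$ we have $|\Pi x|^2\ge(1-D^2)|x|^2$. Taking $h=F$ in (12), we obtain
$$\langle F,Y\rangle\ge\frac{3-(d+2)D^2}{2}\,\|F\|^2 .$$
Hence $\langle F,Y-F\rangle\ge0$ for small $\eta$.

*2) The term $h=1_{\bar u}P\cdot x+\beta\cdot x$.* On $\Omega$, Lemma 2 and (6) give
$$|h|+|Xh|\le C\bigl(D|P|+|\Pi P|+|\beta|\bigr)|x|\le CRS^{-1/2}|x| .$$
By (12) and the Cauchy–Schwarz inequality,
$$|\langle h,Y-F\rangle|\le C\|F\|\,D^{1/2}RS^{-1/2}\le C\eta^{1/2}R^2 .$$

*3) The units outside $G$.* Put
$$g(v)=\langle Y-F,\varphi(v\cdot x)\rangle,\qquad\Gamma(u,v)=\Pi u\cdot\nabla_uJ(u,v)-J(u,v).$$
These functions are positively homogeneous of degree one in each argument. Using Euler's identity and $\Pi\bar u=0$, we have
$$g(v)=\sum_{i\in G}m_i\bigl(\nabla_u\Gamma(u_i,v)-\nabla_u\Gamma(\bar u,v)\bigr)\cdot u_i .$$

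For $l\notin G$, put $\rho_l=|u_l-\bar u|\ge S$. By (5), $\kappa\rho_l/2\le|\bar u\wedge u_l|\le\rho_l$. Let $|u-\bar u|\le D$ and $|v-u_l|\le\kappa\rho_l/8$. For small $\eta$, the quantity $|u\wedge v|$ is then comparable to $\rho_l$. Since $|\Pi u|\le D\le\rho_l$, Lemma 1 gives
$$|\nabla_u^2\nabla_v^j\Gamma(u,v)|\le C\rho_l^{1-j}\qquad(j=0,1,2).$$
By Taylor's theorem and Euler's identity, the maps $\gamma_i=\nabla_u\nabla_v^j\Gamma(u_i,v)$ satisfy (8) on $G$ with constant $CD^{1/2}\rho_l^{1-j}$. Lemma 3 and $D\le\eta\rho_l$ now give
$$|\nabla^jg(v)|\le A\rho_l^{3/2-j},\qquad A=C\eta^{1/2}R.\tag{13}$$

We apply Lemma 3 once more, to the set of all units. Put $\gamma_l=\nabla g(u_l)$ for $l\notin G$, and put $\gamma_i=0$ and $\rho_i=0$ for $i\in G$. To check (8), take two units $i,l$, not both in $G$, at distance $\rho$.

- If $\rho\le\kappa\max(\rho_i,\rho_l)/8$, both units are outside $G$. Then (8) follows from Taylor's theorem and (13) with $j=2$.
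- Otherwise $\rho_i,\rho_l\le C\rho$. By (13), we have $|\gamma_i|,|\gamma_l|\le CA\rho^{1/2}$ and $|\gamma_i\cdot u_i|,|\gamma_l\cdot u_l|\le CA\rho^{3/2}$. The triangle inequality gives (8).

In both cases the constant is $CA$. Choosing $i_0\in G$ in Lemma 3, we get
$$\Bigl|\sum_{l\notin G}m_lg(u_l)\Bigr|\le CAR\le C\eta^{1/2}R^2 .$$
Adding 1), 2) and 3) proves the lemma. ∎

## V. Behavior of gradient flow

We now convert the inequalities into rates and prove matching lower bounds.

**Theorem 4.**

1) Let $\theta^\circ$ be a regular minimum of order $p$, and let $V$ be a sufficiently small neighborhood of it. Every gradient flow starting in $V$ converges to a global minimum. The loss decays exponentially if $p=2$. If $p\ge3$, then as $t\to\infty$,
$$\sup_{\theta(0)\in V}L(\theta(t))=\Theta\bigl(t^{-p/(p-2)}\bigr).$$
The exponent in Theorem 1 cannot be lowered at $\theta^\circ$.

2) A flow that satisfies the assumptions of Theorem 2 on $[0,t]$ has $L(\theta(t))\le Ct^{-7/5}$. If initially $a_i^2\ne|w_i|^2$ for every student, the bound improves to $C't^{-5/3}$, where $C'$ depends on these differences. In the setting of Theorem 3, every flow with $L(\theta(0))\le L_0$ has $L(\theta(t))\le Ct^{-3}$.

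3) Let $d\ge\max(3,k+1)$ and $n\ge k+3$. For every teacher there are $B$ and $\kappa$ with the following property. For each large $t$, some flow satisfies the assumptions of Theorem 2 on $[0,t]$ and has $L(\theta(t))\ge ct^{-7/5}$. Hence the exponent $6/7$ cannot be lowered.

*Proof of Theorem 4:*

*Upper bounds.* Suppose that $|\nabla L|\ge cL^{1-1/p}$ along a flow. While $L>0$, (1) gives
$$\dot L\le-cL^{2-2/p},\qquad|\dot\theta|\le-C\,\frac{d}{dt}L^{1/p}.$$
The first inequality gives the stated rates. The second bounds the length of the trajectory by $CL(\theta(0))^{1/p}$. A flow starting close enough to $\theta^\circ$ therefore stays in the neighborhood of Theorem 1 and converges. For the rate $t^{-5/3}$ in 2), note that $a_i^2-|w_i|^2$ is conserved, and that its absolute value bounds $a_i^2+|w_i|^2$ from below.

*A criterion for lower bounds.* Suppose that, for every small $\rho$, there is a point $\theta_\rho$ within distance $C\rho$ of $\theta^\circ$ such that
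$$L(\theta_\rho)\le C\rho^p,\qquad L(\theta)\ge c\rho^p\ \text{ whenever }|\theta-\theta_\rho|\le c\rho.\tag{14}$$
By (1) and the Cauchy–Schwarz inequality, the flow from $\theta_\rho$ moves at most $(tL(\theta_\rho))^{1/2}$ in time $t$. Choose $\rho=c't^{-1/(p-2)}$ with $c'$ small. The flow then stays in the ball of (14) up to time $t$, and so $L(\theta(t))\ge ct^{-p/(p-2)}$.

*Construction for 1).* Let $K$ be a class of order $p$ with direction $u$, and let $\xi\perp u$ be a unit vector. For the students of $K$, we set
$$w_i=|w_i^\circ|(u+\tau_i\xi),\qquad a_i=\mu_i/|w_i^\circ| .$$
Unless stated otherwise, $\tau_i=0$ and $\mu_i=m_i^\circ$. We use these values for a teacher unit as well. Put
$$\Delta_\tau=\varphi((u+\tau\xi)\cdot x)-1_u\,(u+\tau\xi)\cdot x .$$
Then $\Delta_0=0$, and $\|\partial_\tau\Delta_\tau\|\le C|\tau|^{1/2}$ by Lemma 1. The other classes cancel exactly. Hence, if $\sum_K\mu_i=\sum_K\mu_i\tau_i=0$, we have $r=\sum_K\mu_i\Delta_{\tau_i}$.

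*Case $p=3$.* Choose two students $i,l\in K$, and put $\tau_i=\rho/\mu_i$ and $\tau_l=-\rho/\mu_l$. Then $R\le C\rho^{3/2}$. A third unit has $\tau=0$, so $D_K\ge c\rho$ on the ball. Now (11) gives (14).

*Case $p=4$.* Give the two students $(\mu,\tau)=(\rho,\rho)$ and $(-\rho,0)$. Then $R\le\rho^2$, and (10) gives (14).

*Case $p=5$.* Suppose first that some student $i\in K$ has non-zero mass. Choose a non-empty proper subset $H\subset K$ of total mass zero. Passing to its complement if necessary, we may assume that $H$ contains no teacher unit. The complement has total mass zero, so it contains a student.

Put $\tau=\rho$ on $H$. Add $\rho$ to the coefficient $\mu$ of one student in $H$, and subtract $\rho$ from that of one student in $K\setminus H$. Finally, subtract $\rho^2/\mu_i$ from $\tau_i$. Both sums then vanish, and
$$R\le\rho\|\Delta_\rho\|+C\rho^2\rho^{1/2}\le C\rho^{5/2}.$$

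If instead all masses in $K$ are zero, give three students $(\mu,\tau)=(\rho,-\rho)$, $(-2\rho,0)$ and $(\rho,\rho)$. Let $H$ consist of the last one. Again $R\le C\rho^{5/2}$.

In both cases, throughout the ball, $|P_H|\ge\rho/2$ and $H$ is at distance at least $\rho/2$ from the other units. Lemma 2 gives $R\ge c\rho^{5/2}$, which is (14).

For $p\ge3$, a smaller exponent would give a faster uniform rate, which we have just excluded. For $p=2$, it is excluded by $|\nabla L|\le CR$.

*Construction for 3).* Choose a unit vector $\xi$ orthogonal to all $v_j$, and a unit vector $u\perp\xi$ that lies on no teacher line. Let $k$ students copy the teacher. Take three further students
$$(a_0,w_0)=(\rho,\rho u),\qquad(a_\pm,w_\pm)=(-\rho^2/2,\ u\pm\rho\xi).$$
Give any remaining students the parameters $(0,v_1)$, and put $\beta=0$. Then
$$r=-\tfrac12\rho^2(\Delta_\rho+\Delta_{-\rho}),\qquad R\le C\rho^{7/2}.$$

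On a ball of radius $c\rho$ about this point, all hidden weights are non-zero and (5) holds with a fixed $\kappa$. By Lemma 1, the flow is unique there. The loss and the initial point are invariant under the reflection in $\xi^\perp$ combined with the exchange of the students $\pm$. The flow therefore keeps $w_0\perp\xi$.

At such points of the ball, student 0 has mass at least $c\rho^2$ and is at distance at least $c\rho$ from all other units. Lemma 2 gives $R\ge c\rho^{7/2}$. The argument following (14) now applies with $p=7$. ∎

In Theorem 4, the worst initial point may depend on $t$. For order 3, the rate is also that of almost every individual trajectory. This is the usual case when a teacher neuron is shared by several students, since reducibility imposes an additional linear equation on their masses.

**Theorem 5.** Let $\theta^\circ$ be a regular minimum of order 3. For Lebesgue-almost every $\theta(0)$ in a neighborhood of $\theta^\circ$, we have $L(\theta(t))=\Theta(t^{-3})$.

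The proof is in Appendix C.

*Remark 3:* Theorem 1, part 1) of Theorem 4, and Theorem 5 also hold when the output weights are frozen at non-zero values. In Lemma 5, use $\delta w_i=\mu\bar u/a_i$ in every group. In Theorem 4, realize the coefficients $\mu_i$ by rescaling $w_i$. The possible orders are then 2, 3 and 5.

## VI. Conclusion

We determined the local convergence rates of gradient flow for one hidden layer ReLU networks with an arbitrary teacher. The high Hadamard powers in the FIM force every isolated group of neurons to cancel, and this leads to exponents that do not depend on the width or the dimension.

Two limitations remain. Our constants are not explicit, and they may deteriorate quickly with the width. Also, for plain networks with nearly opposite hidden weights, we obtained an exponent only when all output weights equal 1.

## Appendix A: Proof of Lemma 1

1) If $1_u\ne1_v$, then $|u\cdot x|\le|u-v||x|$. The latter event is independent of $|x|$ and has probability at most $C|u-v|$. The three bounds follow.

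2) The function $(\sin\vartheta-\vartheta\cos\vartheta)/\sin^3\vartheta$ is even and analytic on $(-\pi,\pi)$. It is therefore a smooth function of $\cos\vartheta$. For $\vartheta\le2\pi/3$, formula (2) becomes
$$J(u,v)=\frac{u\cdot v}{2}+|u\wedge v|^3\,h(u,v)$$
with $h$ smooth. The function $z\mapsto|z|^3$ is $C^2$, and its derivatives of order $j$ are $O(|z|^{3-j})$ for $z\neq0$. Two derivatives in $u$ remove the term $u\cdot v/2$. The remaining angles are covered by $J(u,v)=J(u,-v)+u\cdot v/2$. ∎

## Appendix B: Proof of Theorem 3

Assume $0<R\le1$. Since $\sqrt{2\pi}\,E[r]=\sum_{i\le n}|w_i|-\sum_j|v_j|$, the weights are bounded. Below, $i$ ranges over the students with $w_i\ne0$. Let $\bar u_i$ be a point of $\{\pm v_j/|v_j|\}$ nearest to $u_i$, and put $\rho_i=|u_i-\bar u_i|$.

We first show that
$$m_i\rho_i^{3/2}\le CR.\tag{15}$$
Assume $\rho_i>0$. Regard the network as a skip network and reorient it as in Section IV-A. Let $G$ be the component of $i$ formed by the edges shorter than $\rho_i/(4N)$. It has diameter less than $\rho_i/4$ and contains no teacher unit. Its masses are positive, so $|P_G|\ge m_i$. Lemma 2 gives (15). We now return to the original orientations.

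Put
$$\Delta=\sum_im_i(1_{u_i}-1_{\bar u_i})\,u_i\cdot x\ \ge0 .$$
By (15) and Lemma 1, $\|\Delta\|\le CR$. The function $T=r-\Delta$ has the form $\sum_j1_{v_j}P_j\cdot x+\beta'\cdot x$. Here $P_j+v_j$ is the sum of $\pm w_i$ over the students with $\bar u_i=\pm v_j/|v_j|$.

Such a representation is unique, because its $j$-th term is non-smooth across $v_j^\perp$ unless $P_j=0$. By the equivalence of norms in finite dimension, $|P_j|\le CR$ and $|T(x)|\le CR|x|$.

Fix a small $\eta>0$, and consider the following system in $\mu_i\ge0$:
$$\sum_{i:\,\bar u_i\parallel v_j}\mu_i=|v_j|\ \ (1\le j\le k),\qquad\sum_i\mu_i\bar u_i=\sum_jv_j,\qquad\mu_i=0\ \text{ if }\rho_i>\eta R^{1/6}.$$
For small $R$, the vector $(m_i)$ satisfies it up to an error $CR^{2/3}$, where $C$ does not depend on $\eta$. For the first two conditions, this follows from $m_i\rho_i\le CR^{2/3}$, the bound on $P_j$, and (3). For the third, (15) gives $m_i\le C\eta^{-3/2}R^{3/4}$.

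Only finitely many systems can occur, and the error in an infeasible one is bounded below. So the system is feasible when $R$ is small. Hoffman's theorem [17] states that the distance to the solution set of a feasible system of linear inequalities is at most a constant times the error. It gives a solution with $|\mu_i-m_i|\le CR^{2/3}$. Comparing even and odd parts, we see that $\sum_i\mu_i\varphi(\bar u_i\cdot x)=f^*$.

Take $\delta w_i=w_i-\mu_i\bar u_i$. Then $|\delta w|\le CR^{2/3}$ and $\delta r=r+\Delta'$, where
$$\Delta'=\sum_i\mu_i(1_{\bar u_i}-1_{u_i})\,\bar u_i\cdot x\ \ge0 .$$
By Lemma 1 and (15),
$$E[|x|\Delta']\le C\sum_{i:\,\rho_i\le\eta R^{1/6}}(m_i+R^{2/3})\rho_i^2\le C\eta^{1/2}R .$$
Since $\langle\Delta,\Delta'\rangle\ge0$, we have
$$\nabla L\cdot\delta w\ge R^2+\langle T,\Delta'\rangle\ge(1-C\eta^{1/2})R^2 .$$
For small $\eta$, this gives $|\nabla L|\ge cR^{4/3}$. ∎

## Appendix C: Proof of Theorem 5

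Let $\mathcal D_\theta$ be the differential of $\theta\mapsto r\in L^2$. By Lemma 1, it is continuous near $\theta^\circ$, and $L$ is $C^2$ there. The Hessian at the minimum is $H^\circ=\mathcal D_{\theta^\circ}^*\mathcal D_{\theta^\circ}$. Let $\lambda$ be its least positive eigenvalue. We write $z=z_f+z_s$, where $z_f$ lies in the range of $H^\circ$ and $z_s$ in its kernel.

*1) Dimensions.* All classes are irreducible. Let $u_K^\circ$ be the direction of the class $K$. The range of $\mathcal D_{\theta^\circ}$ consists of the functions
$$\sum_K1_{u_K^\circ}\,\xi_K\cdot x+\xi_0\cdot x .\tag{16}$$
Here $\xi_K$ is arbitrary if $K$ has at least two units, and is parallel to $u_K^\circ$ if $K$ is a singleton. The vector $\xi_0$ is arbitrary for the skip network and zero for the plain one. As in Appendix B, the representation is unique. A class thus contributes $d$ or 1 to the rank of $H^\circ$.

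By (6), (10), (11) and Lemma 2, the nearby zeros of $L$ lie in the following manifold $\mathcal Z$. On $\mathcal Z$, each class has one direction and total mass zero, and $\beta=0$. A class contributes $(|K|-1)(d-1)+1$ to the codimension of $\mathcal Z$. This equals its contribution to the rank if $|K|\le2$, and exceeds it if $|K|\ge3$. Therefore
$$\dim\mathcal Z<\dim\ker H^\circ.\tag{17}$$

*2) An upper bound on the gradient.* Put $D=\max_KD_K$ and $\Lambda=|\beta|+\sum_K|P_K|$. Write $r=T+F$ with $F=\sum_KF_K$. Then $|T(x)|\le\Lambda|x|$, and $E[|x||F|]\le CD^2$ by Lemma 1. Since $|(\mathcal D_\theta z)(x)|\le C|z||x|$, we have
$$|\nabla L|\le C(\Lambda+D^2).$$

As $\theta\to\theta^\circ$, the function $T$ is within $o(\Lambda)$ of a function $T^\circ$ of the form (16), whose norm is comparable to $\Lambda$. Write $T^\circ=\mathcal D_{\theta^\circ}z$, with $z=z_f$ and $|z|\le C\Lambda$. Then
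$$\nabla L\cdot z=\langle T+F,\mathcal D_\theta z\rangle\ge c\Lambda^2-C\Lambda D^2,$$
and so $|(\nabla L)_f|\ge c\Lambda-CD^2$.

Fix a small $\varepsilon\in(0,1)$, and let $\mathcal C=\{z:|z_f|\le\varepsilon|z_s|\}$. If $\nabla L\in\mathcal C$, the two bounds give $\Lambda\le CD^2$. With (10) and (11), we conclude that
$$\nabla L\in\mathcal C\quad\Longrightarrow\quad|\nabla L|\le CD^2\le CL^{2/3}.\tag{18}$$

*3) Invariance of the cone.* Let $0<\omega<\lambda\varepsilon/4$. Take a ball about $\theta^\circ$ on which the Hessian is within $\omega$ of $H^\circ$. By the proof of Theorem 4, flows from a smaller closed ball stay in it. The velocity of such a flow, and the difference of two such flows, solve equations $\dot z=-A(t)z$ with $\|A(t)-H^\circ\|\le\omega$. For these,
$$\frac{d}{dt}|z_f|\le-\lambda|z_f|+\omega|z|,\qquad\frac{d}{dt}|z_s|\ge-\omega|z| .$$
On the boundary of $\mathcal C$, the derivative of $|z_f|-\varepsilon|z_s|$ is at most $(4\omega-\lambda\varepsilon)|z_s|$. Hence $\mathcal C$ is forward invariant. A solution starting in $\mathcal C$ satisfies $|z_s(t)|\ge e^{-2\omega t}|z_s(0)|$. A solution that never enters $\mathcal C$ has $|z|\le2|z_f|/\varepsilon$, and so $|z(t)|\le(2/\varepsilon)e^{-\lambda t/2}|z(0)|$.

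Suppose that the velocity of a non-constant flow enters $\mathcal C$. From then on, (18) gives $\dot L\ge-CL^{4/3}$. Together with Theorem 4, this yields $L=\Theta(t^{-3})$. Every other initial point lies in the closed set $\mathcal E$ of points whose flows satisfy $|\dot\theta(t)|\le Ce^{-\lambda t/2}$ for all $t$.

*4) The set $\mathcal E$ is null.* Take two points of $\mathcal E$ whose difference $z(0)$ lies in $\ker H^\circ$. Let $\delta\le1$ be the distance between the limits of their flows. By 3), for all $t\ge0$,
$$e^{-2\omega t}|z(0)|\le|z(t)|\le\delta+Ce^{-\lambda t/2}.$$
Take $t=(2/\lambda)\log(1/\delta)$, or let $t\to\infty$ if $\delta=0$. We obtain $|z(0)|\le C\delta^{1-4\omega/\lambda}$.

Thus each slice of $\mathcal E$ parallel to $\ker H^\circ$ is a Hölder image of a subset of $\mathcal Z$. Its Hausdorff dimension is at most $\dim\mathcal Z/(1-4\omega/\lambda)$. By (17), this is less than $\dim\ker H^\circ$ when $\omega$ is small. Every slice is therefore null, and Fubini's theorem completes the proof. ∎
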